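# A Short Proof of the Embedding Theorem for the Conditional Kernel Bures Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

*The main theorem of Luo and Ren [1] states that, under a Gaussian assumption in feature space, two conditional distributions at Conditional Kernel Bures (CKB) distance zero are equal. This note simplifies its proof: 1) we discuss the original argument and the scope of the theorem; 2) we prove the theorem as stated in one paragraph, which shows that its hypotheses are incompatible; 3) we replace the Gaussian assumption by the one consequence of it that the original proof needs, which is a satisfiable condition, and derive the same conclusion from two elementary identities; 4) we obtain that condition from Gaussianity by an orthogonal projection. The last two parts form a second proof, which does not use the incompatibility.*

## 1. Discussions

**Why is there a short proof?**

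Every function $f$ in the reproducing kernel Hilbert space (RKHS) of a $c_0$-universal kernel is bounded, so $f(X)$ is normal only if it is constant. This alone settles the theorem as stated (Theorem 1), but it does not explain why covariances identify distributions.

The explanation is the variance of an indicator. If two probability measures $P$ and $Q$ give $\mathbf 1_E$ the same variance, then either $P(E)=Q(E)$ or $P(E)+Q(E)=1$. Two disjoint sets on which they disagree therefore carry all the mass, and nothing is left for a third set. This yields a version with satisfiable hypotheses (Theorem 2).

**Relation to earlier proofs.**

**Connection:** The proof in [1] has three ingredients:

- the metric property of the Bures distance;
- Gaussian conditioning in Hilbert space, combined with conditional mean embeddings [2] and the law of total variance;
- the injectivity theorem of Zhang, Wang and Nehorai [3, Theorem 5], quoted without proof.

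Our second proof keeps this outline. Lemma 1 uses the known Procrustes description of the Bures distance [4, 5], and Proposition 1 is the classical argument for Gaussian regression. The 3-splitting property and the statement of Lemma 2 are due to [3]. We know that result through its quotation in [1], and claim no priority for the passage to indicators. Klebanov, Schuster and Sullivan [2] already point out that embedded variables have no reason to be Gaussian. We know of no earlier observation that the hypotheses of Theorem 1 are incompatible.

**Difference:** Our first proof uses none of the three ingredients. Our second proves what is needed from each in a few lines, including injectivity. It uses no conditional mean embedding, operator inverse or conditioning theorem for Gaussian measures on Hilbert space. It also closes a gap: the definiteness argument in [1] assumes $T_1\ge T_2$, although two positive operators need not be comparable. A short injectivity argument is known for *uncentered* covariance operators [6], which are linear in the measure, but it does not cover the centered operators needed here.

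**Scope and limitations.**

Condition (2) in Theorem 2 holds whenever $X$ and $Y$ are independent, as Eq. (1) shows. Conversely, Theorem 2 applied to two identical domains shows that (2) and 3-splitting force independence. The original argument has the same restriction, because (2) is its Eq. (S.3).

The condition cannot simply be dropped. Let $Y$ be uniform on $\{0,1\}$ with kernel $\mathbf 1_{y=y'}$. Given $Y=y$, let $X\sim N(y,1)$ in the source and $X\sim N(1-y,1)$ in the target. In both domains, Eq. (1) equals $\frac12\mathrm{Var}_{N(0,1)}f+\frac12\mathrm{Var}_{N(1,1)}f$. Thus the CKB distance is zero although the conditional distributions differ.

For dependent variables one can compare the domains label by label, as Park and Muandet [7] do with mean embeddings. By Lemmas 1 and 2, two 3-splitting Radon laws are equal whenever their covariance operators are at Bures distance zero. The estimation results of [1] are not treated in this note.

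## 2. Proofs

### 2.1. Preliminary: Kernels and Covariance Operators

Let $\mathcal X$ be a locally compact Hausdorff space with its Borel $\sigma$-field, and let $\mathcal Y$ be a measurable space. They carry measurable real kernels $k$ and $k_{\mathcal Y}$, with RKHSs $\mathcal H_{\mathcal X},\mathcal H_{\mathcal Y}$ and feature maps $\phi,\psi$. In particular, $f(x)=\langle f,\phi(x)\rangle$ for $f\in\mathcal H_{\mathcal X}$.

The kernel $k$ is *$c_0$-universal* if it is bounded and $\mathcal H_{\mathcal X}$ is a uniformly dense subspace of $C_0(\mathcal X)$ [8]. In that case every $f\in\mathcal H_{\mathcal X}$ is bounded. Moreover $\phi$ is injective, because $C_0(\mathcal X)$ separates points.

As usual, random variables in a Hilbert space are Bochner measurable, so each lies almost surely (a.s.) in a separable closed subspace. Such a variable is *Gaussian* if its inner product with every fixed vector is normal, with variance zero allowed.

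Superscripts $s$ and $t$ denote the source and target domains. We write $P_y$ for the regular conditional distribution $P_{X|Y=y}$.

**Definition 1 ([3])** *A probability measure on $\mathcal X$ is 3-splitting if $\mathcal X$ has a partition into Borel sets $\Omega_1,\Omega_2,\Omega_3$ of positive measure. We call $P_{X|Y}$ 3-splitting if each $P_y$ is.*

Suppose that $\phi(X)$ and $\psi(Y)$ have finite second moments. The conditional covariance operator, formally $\mathbf R_{XX}-\mathbf R_{XY}\mathbf R_{YY}^{-1}\mathbf R_{YX}$, is the positive trace-class operator with quadratic form

$$
\langle f,\mathbf R_{XX|Y}f\rangle=\inf_{g\in\mathcal H_{\mathcal Y}}\mathrm{Var}\,[f(X)-g(Y)],\qquad f\in\mathcal H_{\mathcal X}. \tag{1}
$$

This is the least-squares form of a Schur complement, and it remains valid when $\mathbf R_{YY}$ is not invertible [9, Proposition 2]. For positive trace-class operators $S$ and $T$, the distance is given by

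$$
d^2_{\mathrm{CKB}}(S,T)=\operatorname{tr}S+\operatorname{tr}T-2\operatorname{tr}\sqrt{\sqrt S\,T\sqrt S}.
$$

### 2.2. Proof of Theorem 1

**Theorem 1 ([1], Theorem 1)** *Suppose that $\mathcal X$ is locally compact and Hausdorff, that $k$ is $c_0$-universal, and that $(\phi(X),\psi(Y))$ is Gaussian in $\mathcal H_{\mathcal X}\oplus\mathcal H_{\mathcal Y}$ in each domain. If $P^s_{X|Y}$ and $P^t_{X|Y}$ are 3-splitting, then*

$$
d_{\mathrm{CKB}}(\mathbf R^s_{XX|Y},\mathbf R^t_{XX|Y})=0\quad\Longrightarrow\quad P^s_{X|Y}=P^t_{X|Y}.
$$

**Proof** Work in either domain. For each $f\in\mathcal H_{\mathcal X}$, the variable $\langle f,\phi(X)\rangle=f(X)$ is normal and bounded, hence a.s. constant. Apply this to a countable orthonormal basis of a separable closed subspace that contains $\phi(X)$ a.s. It follows that $\phi(X)$ is a.s. constant. Since $\phi$ is injective, $X=x_0$ a.s. for some point $x_0$. Then $\int P_y(\{x_0\})\,dP_Y(y)=1$, so $P_y=\delta_{x_0}$ for almost every $y$. A point mass is not 3-splitting. Hence the hypotheses never hold together, and the implication is true. ∎

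### 2.3. Proof of Theorem 2

We now reach the same conclusion from hypotheses that can be met. In this subsection the measures on $\mathcal X$ are Radon, as is customary for $c_0$-universal kernels [8].

This is automatic if $\mathcal X$ is second countable [10, Theorem 7.8]. In particular, it is automatic if $\mathcal H_{\mathcal X}$ is separable: for a dense sequence $(f_n)$, the sets $\{f_n>1/2\}$ form a base by Urysohn's lemma.

**Theorem 2** *In Theorem 1, replace the Gaussian assumption by the following condition in each domain: for $P_Y$-almost every $y$,*

$$
\mathrm{Var}_{P_y}f=\langle f,\mathbf R_{XX|Y}f\rangle\qquad\text{for all }f\in\mathcal H_{\mathcal X}. \tag{2}
$$

*If $d_{\mathrm{CKB}}(\mathbf R^s_{XX|Y},\mathbf R^t_{XX|Y})=0$, then $P^s_y=P^t_{y'}$ for every source label $y$ and target label $y'$ at which (2) holds. In particular, $P^s_{X|Y}=P^t_{X|Y}$.*

The last equality means that the two conditional distributions have a common version. It holds at every label if (2) does. No relation between $P^s_Y$ and $P^t_Y$ is required.

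Two lemmas are needed, each resting on one identity.

**Lemma 1** *If $S$ and $T$ are positive trace-class operators with $d_{\mathrm{CKB}}(S,T)=0$, then $S=T$.*

**Proof** Put $A=\sqrt S$ and $B=\sqrt T$, and take the polar decomposition $BA=U|BA|$. Then $\Pi=UU^*$ is an orthogonal projection, and $\sqrt{ATA}=|BA|=U^*BA$. In terms of the Hilbert–Schmidt inner product,

$$
\operatorname{tr}S=\|A\|_2^2,\qquad \operatorname{tr}T=\|BU\|_2^2+\|B(I-\Pi)\|_2^2,\qquad \operatorname{tr}\sqrt{ATA}=\langle BU,A\rangle_2 .
$$

Therefore

$$
d^2_{\mathrm{CKB}}(S,T)=\|A-BU\|_2^2+\|B(I-\Pi)\|_2^2 .
$$

If this vanishes, then $A=BU$ and $B\Pi=B$. Hence $S=AA^*=B\Pi B=T$. ∎

**Lemma 2** *Let $k$ be $c_0$-universal, and let $P,Q$ be Radon probability measures with $P$ 3-splitting. If $\mathrm{Var}_Pf=\mathrm{Var}_Qf$ for all $f\in\mathcal H_{\mathcal X}$, then $P=Q$.*

**Proof** Put $M=P+Q$. Compactly supported continuous functions are dense in $L^2(M)$ [10, Proposition 7.9], so $\mathcal H_{\mathcal X}$ is dense there too. Both variances are continuous on $L^2(M)$, so they agree on indicators. For every Borel set $E$, this gives

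$$
0=\mathrm{Var}_P\mathbf 1_E-\mathrm{Var}_Q\mathbf 1_E=\big(P(E)-Q(E)\big)\big(1-M(E)\big).
$$

Thus every set on which $P$ and $Q$ disagree has $M$-measure $1$.

Let $\Omega_1,\Omega_2,\Omega_3$ split $P$, and suppose that $P(E)\ne Q(E)$. Then $P(E^c)\neq Q(E^c)$ as well. By additivity, $P$ and $Q$ disagree on some $E\cap\Omega_i$ and on some $E^c\cap\Omega_j$. These two disjoint sets carry the whole mass $M(\mathcal X)=2$. For $l\notin\{i,j\}$ we get $M(\Omega_l)=0$, which contradicts $P(\Omega_l)>0$. ∎

**Proof of Theorem 2** Lemma 1 gives $\mathbf R^s_{XX|Y}=\mathbf R^t_{XX|Y}$. By (2), the measures $P^s_y$ and $P^t_{y'}$ give the same variance to every $f\in\mathcal H_{\mathcal X}$, so they are equal by Lemma 2. The labels satisfying (2) have full measure in each domain, so this common law is a version of both conditional distributions. ∎

### 2.4. Proof of Proposition 1

It remains to deduce (2) from Gaussianity without using the boundedness of $k$. We make explicit two conventions behind the corresponding step in [1]. First, the RKHSs are separable, as in [2, 9]. Second, the functions in $\mathcal H_{\mathcal Y}$ generate the $\sigma$-field of $\mathcal Y$, so that conditioning on $\psi(Y)$ is conditioning on $Y$. The proof in Section 2.2 needs neither convention.

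**Proposition 1** *Under these conventions, let $k$ and $k_{\mathcal Y}$ be any kernels for which $(\phi(X),\psi(Y))$ is Gaussian with finite second moment. Then (2) holds for $P_Y$-almost every $y$.*

**Proof** Fix $f\in\mathcal H_{\mathcal X}$, and let $L$ be the $L^2$-closure of $\{g(Y)+c: g\in\mathcal H_{\mathcal Y},\,c\in\mathbb R\}$. Write $f(X)=\ell+e$ with $\ell\in L$ and $e\perp L$. Then $\mathbb Ee=0$, and Eq. (1) gives $\mathbb Ee^2=\langle f,\mathbf R_{XX|Y}f\rangle$.

Joint normality survives $L^2$-limits, so $e$ and the variables $g(Y)$ are jointly normal. As $e$ is uncorrelated with all $g(Y)$, it is independent of the $\sigma$-field they generate, which is $\sigma(Y)$. Since $\ell$ is a function of $Y$,

$$
\mathrm{Var}\,[f(X)\mid Y]=\mathbb Ee^2=\langle f,\mathbf R_{XX|Y}f\rangle\quad\text{a.s.}
$$

Outside a single null set of labels, this holds for a countable dense set of $f$, and also $\int k(x,x)\,dP_y(x)<\infty$. For such $y$, both sides of (2) are continuous in $f$, so (2) holds for all $f$. ∎

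Proposition 1 and Theorem 2 together give the second proof of Theorem 1.
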